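# A sharp threshold for support recovery from fully perturbed Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many measurements are needed to recover the support of a sparse vector $x\in\mathbb R^n$ from $y=Ax$, when every entry of both $A$ and $y$ carries a bounded, worst-case error. The matrix $A$ is standard Gaussian, $x$ has at most $k$ non-zero entries with magnitudes in a fixed interval $[c,d]$, $0<c<d$, and $k\to\infty$ with $2k\le n\le k^{O(1)}$. For all error bounds $\Delta_y=O(1)$ and $\Delta_A=O(\sqrt{\log k/k})$, not both zero, we give an explicit threshold $m^\star$. The minimax probability of error tends to zero with $(1+\varepsilon)m^\star$ measurements, and is at least $1/2-o(1)$ with $(1-\varepsilon)m^\star$. For small errors, an exhaustive set-membership decoder is optimal. For larger errors, a linear-time decoder based on shrunk correlations is optimal. At $\Delta_A\asymp k^{-1/2}$ it needs $O(k\log n)$ measurements, whereas the feasible parameter set needs exponentially many to determine the support.

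## 1 Introduction

In many regression problems the regressors are measured, or stored with low precision, just as the outputs are. Often the only credible information on the errors is a bound on their size. The set-membership approach to this errors-in-variables problem studies the parameters that are compatible with the data and with the bounds [2, 3].

Fosson, Cerone and Regruto [1] consider this model for a $k$-sparse parameter and few measurements. They estimate the signs by an $\ell_2$ step, solve a linear program in the selected orthant, and give sufficient conditions for exact support recovery. Their experiments trace the success rate for Gaussian matrices as the number of measurements and the error bounds vary. This raises a basic question: where is the boundary between success and failure for the best possible method?

The existing guarantees for entrywise bounded errors treat the perturbation of the matrix as an additional output noise of size $\Delta_A\|x\|_1$. For entries of $A$ and non-zero entries of $x$ of order one, the condition in [1] requires $\Delta_A=O(k^{-2})$. The matrix uncertainty selector [4] and the restricted isometry analysis [5] certify the support for $\Delta_A=O(k^{-1})$. Other perturbation models have also been studied: independent random errors [6], random errors correlated with the regressors [7], gross errors on a few entries [8], and Wasserstein contamination [9].

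When $A$ is known exactly and the noise is Gaussian, the limits of support recovery are well studied [10, 11, 12]. Signals and output noise that depend on an exactly known $A$ are treated in [13]. To our knowledge, no sharp threshold is available for bounded errors on all the data.

### 1.1 Contribution

We find this threshold, including its leading constant, for Gaussian $A$ in the asymptotic regime stated in the abstract. It has the form $m^\star=\min\{m_{\rm set},m_{\rm cor}\}$, where each term belongs to one decoder, and no third method does better (Theorem 1). Three consequences are the following.

1. With $m=k^\mu$ measurements and $\mu>1$, the largest tolerable $\Delta_A$ is asymptotic to $\frac cd\sqrt{(\mu-1)\log k/(2k)}$.
2. If $\Delta_y\to0$ and $\log\log k/k\le\Delta_A\ll k^{-1/2}$, then $m^\star\sim2(d/c)^2k(\sqrt{\log k}+\sqrt{\log n})^2$. Over this whole range, a more accurate matrix saves no measurements to leading order.
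3. Whenever $\Delta_A\ge\log\log k/k$, the threshold is attained in time $O(mn)$, with no search over orthants.

The main work is the converse. We construct a transport of Gaussian measures that respects both error bounds and whose cost matches the error exponent of the correlation decoder.

Several ingredients are known. Plain correlation decoding is analyzed in [10], and it is elementary that it tolerates $\Delta_A\ll k^{-1/2}$. Robust inner products appear in [8]. The factor $(\sqrt{\log k}+\sqrt{\log n})^2$ is familiar from variable selection [14]. The function $K$ below is the feasibility threshold of hard support vector regression [15]. Matching a modified score with a least favorable pair of distributions is an idea of Huber [16].

Section 2 fixes the model and Section 3 describes the decoders. Section 4 contains the theorem and its proof. Section 5 evaluates the threshold, and Section 6 concludes.

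## 2 Problem statement

Let $\mathcal X$ be the set of $x\in\mathbb R^n$ whose support $S$ has at most $k$ elements, with $c\le|x_j|\le d$ for $j\in S$. The vector $x\in\mathcal X$ is fixed, and $A\in\mathbb R^{m,n}$ has independent $\mathcal N(0,1)$ entries and columns $A_j$. We observe

$$\bar A=A+\delta_A,\qquad\bar y=Ax+\delta_y,\qquad\|\delta_A\|_\infty\le\Delta_A,\quad\|\delta_y\|_\infty\le\Delta_y,$$

where $\|\cdot\|_\infty$ is the largest absolute entry. Such perturbations are called *admissible*. They may be arbitrary randomized functions of $(x,A)$. A decoder $\widehat S$ knows $k,c,d,\Delta_A,\Delta_y$ and may be randomized. The minimax risk is

$$R(m)=\inf_{\widehat S}\ \sup_{x\in\mathcal X,\ \delta_A,\ \delta_y}\ \mathbb P\big(\widehat S(\bar A,\bar y)\ne S\big).$$

It is non-increasing in $m$ and non-decreasing in $\Delta_A$.

**Standing assumptions.** The numbers $0<c<d$ are fixed, $k\to\infty$, $2k\le n\le k^{O(1)}$, $\Delta_y=O(1)$, $\Delta_A=O(\sqrt{\log k/k})$, and $\Delta_A+\Delta_y>0$.

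We use the normalized quantities

$$\sigma=d\sqrt k,\qquad\rho=\frac c\sigma,\qquad\alpha=\frac{2\Delta_A}\rho,\qquad\beta=\frac{2\Delta_y}c,\qquad\eta=\beta+\alpha\sqrt k=\frac{2(\Delta_y+kd\Delta_A)}c,$$

$$\Lambda=\sqrt{\log k}+\sqrt{\log n},\qquad\theta=\frac{\sqrt{\log n}}\Lambda,\qquad\ell=\frac{\log(n/k)}{\log(2+\sqrt k/\eta)}.$$

For independent standard normal variables $X,Y$, define

$$F(a,u)=\operatorname{sign}(au)\,\big(|au|-\alpha|a|-\beta|u|\big)_+,\qquad J=\mathbb E\,F(X,Y)^2,$$

$$\Psi_\eta(s)=\mathbb E\big(\sqrt{1+s^2}\,|X|-\eta\big)_+^2,\qquad K(\eta)=\sup_{s>0}\frac{s^2}{\Psi_\eta(s)}.$$

The threshold is

$$m^\star=\min\{m_{\rm set},m_{\rm cor}\},\qquad m_{\rm set}=k\max\{K(\eta),\,1+\ell\},\qquad m_{\rm cor}=\frac{2\Lambda^2}{\rho^2J}.\tag{1}$$

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\gamma(a,u)=\varphi(a)\varphi(u)$. The map $\operatorname{soft}_\eta(t)=\operatorname{sign}(t)(|t|-\eta)_+$ acts entrywise. Constants $C$ do not depend on $k$, and $\widetilde O(\cdot)$ hides powers of $\log k$. "With high probability" (w.h.p.) means with probability $1-o(1)$. Finally,

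$$L=8(\alpha+\beta+\sqrt{\log k})=O(\sqrt{\log k}),\qquad\mathcal B=[-L,L]^2,\qquad\delta_k=e^{-\sqrt{\log k}}.$$

## 3 Set-membership and correlation approaches

### 3.1 Support recovery via the feasible parameter set

By [3], the elements of $\mathcal X$ compatible with the data form the set

$$\mathcal F=\{x'\in\mathcal X:\ \|\bar y-\bar Ax'\|_\infty\le\Delta_y+\Delta_A\|x'\|_1\}.$$

It always contains $x$. The *set-membership decoder* returns the support of any element of $\mathcal F$, found by exhaustive search over signed supports. The next example shows its limit.

**Example.** Let $x$ have $k-1$ entries equal to $d$, and $x_j=c$. Obtain $x'$ by setting $x_j$ to zero, and let

$$A'=A+\frac{c}{(k-1)d}\operatorname{soft}_\beta(A_j)\,\mathbf 1_{S\setminus\{j\}}^T.$$

Then $\|Ax-A'x'\|_\infty\le2\Delta_y$. If $\|A_j\|_\infty\le\beta+\alpha(k-1)/\sqrt k$, then also $\|A-A'\|_\infty\le2\Delta_A$. In that case both $x$ and $x'$ are feasible for the midpoint of the two data sets. For $\alpha\asymp1$, this happens w.h.p. unless $m\ge e^{(1-o(1))\alpha^2k/2}$.

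The matrix $A'$ is nevertheless atypical, because its $j$-th column is correlated with the output although $x'_j=0$. The second decoder exploits this.

### 3.2 Estimation of the signs via shrunk correlations

A correlation adds up products $au$ of a regressor and a normalized output. To first order, the perturbation can change such a product by $\frac\rho2(\alpha|a|+\beta|u|)$. The score $F$ shrinks each product in proportion to this vulnerability.

Let $F_L$ be $F$ with both arguments clipped to $[-L,L]$, and set

$$b=\frac\rho2\,\mathbb E\big[|F(X,Y)|\,(\alpha|X|+\beta|Y|)\big].$$

**Algorithm 1 (correlation decoder).**

1. Round $\big(1-\|\bar y\|^2/(m\sigma^2)\big)_+$ to the nearest multiple $\nu$ of $k^{-1/4}$.
2. Draw $z\sim\mathcal N(0,I_m)$ and set $\bar u=\bar y/\sigma+\sqrt\nu\,z$.
3. Compute $T_j=\frac1m\sum_{i=1}^mF_L(\bar A_{ij},\bar u_i)$ for each $j$.
4. Return $\widehat S=\{j:|T_j|>b+\theta\rho J\}$, with signs $\operatorname{sign}(T_j)$.

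Steps 1 and 2 only remove the dependence on the unknown $\|x\|$. Given the scalars $b$ and $J$, the cost is $O(mn)$.

## 4 Analysis of the threshold

**Theorem 1.** *Under the standing assumptions, fix $\varepsilon\in(0,1)$ and let $m^\star$ be given by (1).*

1. *If $m\ge(1+\varepsilon)m^\star$, then $R(m)\to0$. This is achieved by Algorithm 1 when $m^\star=m_{\rm cor}$, and by the set-membership decoder otherwise.*
2. *If $m\le(1-\varepsilon)m^\star$, then $R(m)\ge1/2-o(1)$.*

The proof consists of five propositions, assembled in Section 4.6. We begin with some estimates. Let $\psi(t)=\mathbb E(|X|-t)_+^2$.

**Lemma 1.**

(a) *$e^{-4(\alpha^2+\beta^2)}/C\le J\le1$. Hence $e^{-L^2/8}\le Ck^{-8}J$.*

(b) *Let $F',J'$ correspond to parameters $\alpha'\in[0,\alpha]$ and $\beta'\in[0,\beta]$. Let $E'=\{(a,u):F'(|a|+1/L,|u|+1/L)>0\}$. Then $\int_{E'}\gamma=\widetilde O(J')$. If $\alpha-\alpha'$ and $\beta-\beta'$ are $\widetilde O(\delta_k)$, then $J'\sim J$.*

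(c) *$K\ge1$, and $|\log K(\eta)-\log K(\eta')|\le C(1+\eta)(\eta-\eta')$ for $0\le\eta'\le\eta$. As $\eta\to\infty$, we have $K(\eta)\ge\eta e^{\eta^2/2}/C$, and the supremum is attained at some $s$ with $\eta^{-2}\le s=o(1)$.*

**Proof.** (a) We have $|F|\le|au|$, and $F\ge1$ on $[2\beta+1,2\beta+2]\times[2\alpha+1,2\alpha+2]$.

(b) If $a,u>0$ and $F'(a,u)>0$, then $u>\alpha'$ and $a>\beta'$, so $F'(a+t,u+t)\ge t^2$ for $t\ge0$. Thus $F'\ge L^{-2}$ on the translate of $E'\cap[0,L]^2$ by $(2/L,2/L)$. This translation reduces $\gamma$ by a factor of at most $e^5$. Hence $\int_{E'\cap\mathcal B}\gamma\le CL^4J'$. The complement of $\mathcal B$ is negligible by (a), since $J\le J'$.

For the second claim, $|F'-F|\le\widetilde O(\delta_k)(|a|+|u|)\mathbf 1_{E'}$. The right side has $L^2(\gamma)$ norm $\widetilde O(\delta_k)\sqrt{J'}=o(\sqrt{J'})$.

(c) We have $\Psi_\eta(s)=(1+s^2)\psi(\eta/\sqrt{1+s^2})$, together with the Gaussian tail estimates $\psi(t)\asymp(1+t)^{-3}e^{-t^2/2}$ and $|\psi'(t)|\le C(1+t)\psi(t)$. Letting $s\to\infty$ gives $K\ge1$, and the bound on $\psi'$ gives the Lipschitz estimate. At $s=1/\eta$ the ratio $s^2/\Psi_\eta(s)$ is of order $\eta e^{\eta^2/2}$. It is of smaller order for $s\le\eta^{-2}$, and for $s$ bounded away from zero. $\square$

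### 4.1 Analysis of the correlation decoder

**Proposition 1.** *Let $m\ge(1+\varepsilon)m_{\rm cor}$. For each $x\in\mathcal X$, w.h.p. Algorithm 1 returns the support and the signs of $x$ for all admissible perturbations. The probability bound is uniform in $x$.*

**Proof.** Since $m\ge k$, w.h.p. $\|\bar y\|^2/(m\sigma^2)=\|x\|^2/\sigma^2+\widetilde O(k^{-1/2})$ for every admissible $\delta_y$. Then $\nu$ is one of at most three deterministic values, each satisfying $|v-1|\le k^{-1/4}$ with $v:=\|x\|^2/\sigma^2+\nu$. By a union bound, we may fix $\nu$.

Fix $j$ and let $u=Ax/\sigma+\sqrt\nu z$. The pairs $(A_{ij},u_i)$ are independent centered Gaussian, with variances $1$ and $v$ and covariance $r=x_j/\sigma=O(\rho)$. The observed pairs differ from them by at most $s_1=\rho\alpha/2$ and $s_2=\rho\beta/2$ in the two coordinates.

*Envelopes.* The function $H(a,u)=F_L(a_+,u_+)$ is bounded by $L^2$, and it is non-decreasing and $L$-Lipschitz in each variable. Summing over $\iota_1,\iota_2\in\{\pm1\}$, with $\iota=\iota_1\iota_2$, we have $F_L(a,u)=\sum\iota H(\iota_1a,\iota_2u)$. Define

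$$F^\pm(a,u)=\sum\iota\,H(\iota_1a\pm\iota s_1,\ \iota_2u\pm\iota s_2).$$

By monotonicity, for every admissible perturbation,

$$\frac1m\sum_iF^-(A_{ij},u_i)\le T_j\le\frac1m\sum_iF^+(A_{ij},u_i).$$

*Moments.* Let $\varphi_v$ be the $\mathcal N(0,v)$ density. On $\mathcal B$, the density of $(\iota_1A_{ij}\pm\iota s_1,\ \iota_2u_i\pm\iota s_2)$ equals

$$\varphi(a)\varphi_v(u)\Big[1+\iota\Big(\pm s_1a+\frac{rau\pm s_2u}v\Big)+\widetilde O(\rho^2)\Big].$$

Multiply by $\iota H$, integrate, and sum. The constant terms cancel exactly. On $\mathcal B$ we have $\varphi_v=(1+\widetilde O(k^{-1/4}))\varphi$. By Lemma 1, $\int H\gamma=\widetilde O(J)$ and the complement of $\mathcal B$ contributes $\widetilde O(k^{-8}J)$. Since $\mathbb E|F(X,Y)XY|=J+2b/\rho$, we obtain

$$\mathbb EF^\pm=r\,(J+2b/\rho)\pm b+o(\rho J).\tag{2}$$

Let $E$ be the set of Lemma 1(b) for the parameters $\alpha,\beta$. Then $|F^\pm-F_L|\le\widetilde O(\rho)\mathbf 1_E$, and so $\mathbb E(F^\pm)^2\le(1+o(1))J$.

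*Deviations.* If $x_j=0$, then (2) gives $|\mathbb EF^\pm|\le b+o(\rho J)$. If $x_j\ge c$, it gives $\mathbb EF^-\ge b+\rho J-o(\rho J)$, and the case $x_j\le-c$ is symmetric. The distances to the decision threshold are thus at least $(\theta-o(1))\rho J$ and $(1-\theta-o(1))\rho J$. Both $\theta$ and $1-\theta$ are bounded away from zero.

We have $|F^\pm|\le4L^2$ and $\rho L^2\to0$. Bernstein's inequality therefore bounds the probability of an error at $j\notin S$ by

$$2e^{-(1-o(1))\theta^2m\rho^2J/2}\le n^{-1-\varepsilon+o(1)}.$$

For $j\in S$, replacing $\theta$ with $1-\theta$ gives $k^{-1-\varepsilon+o(1)}$. A union bound concludes the proof. $\square$

### 4.2 Analysis of the set-membership decoder

We use Gordon's inequality [17] in the form of [18, Theorem 3]. Let $G,g,g'$ be independent and standard Gaussian, let $U,V$ be compact sets, and let $f$ be continuous. Then, for every $t$,

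$$\mathbb P\Big(\min_{w\in U}\max_{\mu\in V}\ \mu^TGw+f(w,\mu)<t\Big)\le2\,\mathbb P\Big(\min_{w\in U}\max_{\mu\in V}\ \|w\|g^T\mu+\|\mu\|g'^Tw+f(w,\mu)\le t\Big).$$

The next lemma is a quantitative version of the transition found in [15].

**Lemma 2.** *Let $p\sim k$, $m=\widetilde O(k)$ and $0\le\eta\le\log\log k$. Let $Z\in\mathbb R^m$ and $G\in\mathbb R^{m,p}$ be independent and standard Gaussian.*

(a) *If $m\ge(1+\varepsilon)kK(\eta)$, then with probability at least $1-e^{-\sqrt k}$ no $w$ with $\|w\|\le k^{1/10}$ satisfies $\|Z+Gw\|_\infty\le\eta$.*

(b) *Let $k^{-o(1)}\le s\le C$ and $m\Psi_\eta(s)\le(1-\varepsilon)s^2k$. Then w.h.p. the vector*

$$w(Z,G)=\operatorname*{argmin}_w\ \|w\|^2+k^{-1/4}\|\operatorname{soft}_\eta(Z+Gw)\|\tag{3}$$

*satisfies $\|w\|\le s$ and $\|Z+Gw\|_\infty\le\eta$.*

**Proof.** Set $D(s)=\|\operatorname{soft}_\eta(Z+sg)\|-s\|g'\|$, with $g\in\mathbb R^m$ and $g'\in\mathbb R^p$. For $s\le k^{1/10}$ this is a $2k^{1/10}$-Lipschitz function of $(Z,g,g')$. Gaussian concentration on a grid of step $1/k$ shows that, outside probability $\frac12e^{-\sqrt k}$,

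$$D(s)=\sqrt{m\Psi_\eta(s)}-s\sqrt p+O(k^{2/5})\qquad\text{for all }0\le s\le k^{1/10}.\tag{4}$$

We also use the identity $\|\operatorname{soft}_\eta(r)\|=\max_{\|\mu\|\le1}(\mu^Tr-\eta\|\mu\|_1)$.

(a) Apply Gordon's inequality to $\min_w\|\operatorname{soft}_\eta(Z+Gw)\|$. The auxiliary value is at least $\min_sD(s)$. Since $m\Psi_\eta(s)\ge(1+\varepsilon)s^2k$ and $\Psi_\eta(s)\ge\psi(\eta)\ge k^{-o(1)}$, (4) gives $\min_sD(s)\ge k^{1/2-o(1)}$.

(b) Apply Gordon's inequality to $G^T$, minimizing over unit vectors $\mu$ and maximizing over $\|w\|\le s$. Up to the sign of $g$, the auxiliary value is at least $-D(s)\ge k^{1/2-o(1)}$. Hence, w.h.p.,

$$\mu^TZ-\eta\|\mu\|_1\le s\|G^T\mu\|-k^{1/3}\qquad\text{for all unit }\mu.\tag{5}$$

By convex separation, some $w_0$ with $\|w_0\|\le s$ has $\|Z+Gw_0\|_\infty\le\eta$. Comparing objective values in (3) gives $\|w\|\le s$.

Suppose that $r=\operatorname{soft}_\eta(Z+Gw)\ne0$, and let $\mu=r/\|r\|$. Stationarity gives $2w=-k^{-1/4}G^T\mu$. Then (5) yields

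$$\|r\|=\mu^T(Z+Gw)-\eta\|\mu\|_1\le s\|G^T\mu\|-\tfrac12k^{-1/4}\|G^T\mu\|^2-k^{1/3}\le\tfrac12s^2k^{1/4}-k^{1/3}<0,$$

a contradiction. $\square$

**Proposition 2.** *Let $\eta\le\log\log k$ and $m\ge(1+\varepsilon)m_{\rm set}$. For each $x\in\mathcal X$, w.h.p. every element of $\mathcal F$ has support $S$, for all admissible perturbations. The probability bound is uniform in $x$.*

**Proof.** Removing rows enlarges $\mathcal F$, so we take $m=\lceil(1+\varepsilon)m_{\rm set}\rceil$. Then $m\le k^{1+o(1)}$, because $K(\eta)\le1/\psi(\eta)$. Lemma 2(a) remains valid for such $m$, since its proof uses the size of $m$ only to interpolate between grid points.

Let $x'\in\mathcal F$ have support $S'\ne S$, and put $v=(x-x')/c$. Then

$$\|Av\|_\infty\le\eta,\qquad\|v\|_\infty\ge1,\qquad|S'\setminus S|\le\|v\|^2\le Ck.$$

Suppose first that $\|v\|\le k^{1/10}$. There are $\exp(\widetilde O(k^{1/5}))$ choices of $S'\setminus S$ and of an index $j$ with $|v_j|\ge1$. For each choice, divide $v$ by $v_j$ and apply Lemma 2(a) with $Z=A_j$ and $p=k+\lceil k^{1/5}\rceil$, adding independent columns if needed. A union bound excludes this case.

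Now let $t\le\|v\|\le2t$, where $t\ge k^{1/10}$ ranges over $O(\log k)$ dyadic scales. The number of possible $S'$ is at most

$$N_t=2^k\sum_{i\le\min\{4t^2,k\}}\binom ni.$$

For each $S'$, the possible $v$ lie in an affine space of dimension at most $k$. They have an $\eta$-net, made of such vectors, of size at most $(5t/\eta)^k$.

W.h.p. every $k$-column submatrix of $A$ has norm at most $C\sqrt{m\log k}$. The net point $v_0$ nearest to $v$ then satisfies $\|Av_0\|\le\eta\sqrt m\log k$. For a fixed $v_0$, this has probability at most $(2\eta\log k/t)^m$. Since $m\ge(1+\varepsilon)k$ and $t/\eta\ge k^{1/11}$, the scale $t$ contributes at most

$$N_t\,(10\log k)^m(\eta/t)^{m-k}=N_t\exp\big(-(1-o(1))(m-k)\log(t/\eta)\big).$$

If $t\le\sqrt k/\log k$, then $\log N_t=O(k)$, and the contribution is below $e^{-k}$. Otherwise $\log(t/\eta)\ge(1-o(1))\log(2+\sqrt k/\eta)$ and $\log N_t\le k\log(2en/k)$. The same bound follows from $m-k\ge\varepsilon k+(1+\varepsilon)k\ell$. $\square$

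### 4.3 A scheme for lower bounds

We couple two instances with different supports whose data are close. Each instance has one atypical column, hidden among many typical ones. The hiding step is a standard truncated second moment argument.

**Lemma 3.** *Under a reference law, let $\Theta,Z_1,\dots,Z_N$ be independent, with the $Z_j$ identically distributed and $N\to\infty$. Under a planted law, a uniform index $j$ is drawn, $(Z_j,\Theta)$ is given density $W$ with respect to its reference law, and $j$ is forgotten. Suppose that*

(i) *$\mathbb E\big(\mathbb E[W\mid\Theta]\big)^2\to1$ under the reference law;*

(ii) *$\log W(Z_j,\Theta)\le(1-\varepsilon')\log N$ w.h.p. under the planted law, for a fixed $\varepsilon'>0$.*

*Then the total variation distance between the two laws tends to zero.*

**Proof.** The likelihood ratio is $N^{-1}\sum_jW(Z_j,\Theta)$. Let $W'=W\mathbf 1\{W\le N^{1-\varepsilon'}\}$. By (ii), $\mathbb E(W-W')\to0$. By conditional independence, $N^{-1}\sum_jW'(Z_j,\Theta)-\mathbb E[W'\mid\Theta]$ has second moment at most $N^{-\varepsilon'}$. By (i), $\mathbb E[W\mid\Theta]\to1$ in $L^2$. Hence the likelihood ratio tends to $1$ in $L^1$. $\square$

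Call a random pair $(x,A)$ *regular* if its law is within $o(1)$, in total variation, of a law under which $A$ is standard Gaussian, $A$ is independent of $x$, and $x\in\mathcal X$ w.h.p.

**Lemma 4.** *Suppose that two regular pairs $(x,A)$ and $(x',A')$ can be coupled so that, w.h.p., their supports differ and*

$$\|A-A'\|_\infty\le2\Delta_A,\qquad\|Ax-A'x'\|_\infty\le2\Delta_y.\tag{6}$$

*Then $R(m)\ge1/2-o(1)$.*

**Proof.** Let $(\bar A,\bar y)$ be the midpoint of $(A,Ax)$ and $(A',A'x')$. Its conditional law given $(x,A)$ defines a randomized perturbation, which we replace with zero when it is not admissible. The same holds for $(x',A')$. A decoder run on the midpoint misses at least one of the two supports w.h.p. By regularity, each of these two error probabilities is at most its worst-case risk plus $o(1)$. $\square$

The two couplings below share the following structure. Let $h=\lceil k\delta_k\rceil$ and $B=\{1,\dots,k-h\}$. Choose a uniform set $T$ of $h$ indices outside $B$ and a uniform $j\in T$, and put $T'=T\setminus\{j\}$. Outside $B$, set $x=c\mathbf 1_T$ and $x'=c\mathbf 1_{T'}$.

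Let $\mathbf e=\mathbf 1/\sqrt{|B|}\in\mathbb R^{|B|}$, and let the columns of $V$ be an orthonormal basis of $\mathbf e^\perp$. We set

$$A_B=\xi\mathbf e^T+GV^T,\qquad A'_B=\xi'\mathbf e^T+GV^T.$$

The columns outside $B\cup\{j\}$ are common to $A$ and $A'$, standard Gaussian, and independent of the rest. It remains to specify $x_B,x'_B,\xi,\xi',G,A_j,A'_j$, whose joint law will not depend on $(T,j)$.

Given $T$, the index $j$ is uniform among $N=h$ columns. Given $T'$, it is uniform among $N'=n-k+1$ columns. Regularity will follow from Lemma 3 and

$$\log N\sim(1-\theta)^2\Lambda^2,\qquad\log N'\sim\theta^2\Lambda^2.\tag{7}$$

### 4.4 Lower bound for large perturbations

**Proposition 3.** *If $k\Delta_A\ge\log^2k$ and $m\le(1-\varepsilon)m_{\rm cor}$, then $R(m)\ge1/2-o(1)$.*

**Proof.** Let $\sigma_1=d\sqrt{|B|}$ and $\rho_1=c/\sigma_1$, so that $\rho\le\rho_1\le(1+\delta_k)\rho$. For a large constant $C_1$, put

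$$\alpha'=(1-2\delta_k)\alpha-C_1\rho L^3,\qquad\beta'=(1-\delta_k)\beta.$$

The assumption on $\Delta_A$ gives $\alpha'\ge0$, and Lemma 1(b) gives $J'\sim J$.

Let $f=F'\mathbf 1_{\mathcal B}$, and let $p$ be the standard bivariate normal density with correlation $\rho_1$. On $\mathcal B$ we have $p/\gamma=1+\widetilde O(\rho)$. Define

$$q_0=\gamma+\theta\rho_1f\gamma,\qquad q_1=p-(1-\theta)\rho_1f\gamma.$$

Since $f$ is odd in each variable, these are positive probability densities with standard normal marginals.

*Step 1: transport of $q_0$ to $q_1$.* The key identity is

$$au-F'(a,u)=\operatorname{sign}(au)\min\{|au|,\ \alpha'|a|+\beta'|u|\}.$$

Splitting the right side proportionally, we write

$$au\,\mathbf 1_{\mathcal B}=f+f_1+f_2,\qquad|f_1|\le\alpha'|a|,\quad|f_2|\le\beta'|u|,$$

where $f_1,f_2$ are odd in each variable and vanish outside $\mathcal B$. By oddness and $\int_{|t|}^\infty a\varphi(a)\,da=\varphi(t)$,

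$$\Big|\int_{-\infty}^tf_1(a,u)\varphi(a)\,da\Big|\le\alpha'\varphi(t),\qquad\Big|\int_{-\infty}^tf_2(a,u)\varphi(u)\,du\Big|\le\beta'\varphi(t).\tag{8}$$

We need a one-dimensional fact. Let $\Pi,\Pi'$ be distribution functions with positive densities. Suppose that the density of $\Pi'$ is at least $(1-\widetilde O(\rho))\varphi$ on $[-L,L]$, and that $|\Pi-\Pi'|\le s\varphi$ on $[-L/2,L/2]$, with $s=\widetilde O(\rho)$. Then the quantile map $\Pi'^{-1}\circ\Pi$ moves each $t\in[-L/2,L/2]$ by at most $s'=(1+\widetilde O(\rho))s$. Indeed, for a suitable such $s'$, each of the intervals $[t-s',t]$ and $[t,t+s']$ has $\Pi'$-mass at least $s\varphi(t)$.

Draw $(a',u')\sim q_0$, and let $q_2=q_0+\rho_1f_2\gamma$, which also has standard normal marginals. Keeping $a'$ fixed, apply the conditional quantile map in the second coordinate, to obtain $(a',u)\sim q_2$. Keeping $u$ fixed, do the same in the first coordinate, to obtain $(a,u)\sim q_1$.

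Assume that $|a'|,|u'|\le L/2$. By (8), the first move satisfies

$$|u-u'|\le(1+\widetilde O(\rho))\rho_1\beta'\le\rho_1\beta.\tag{9}$$

For the second move, write

$$q_1-q_2=\big[p-\gamma-\rho_1au\,\mathbf 1_{\mathcal B}\gamma\big]+\rho_1f_1\gamma.$$

For $|u|\le L$ and $|t|\le L/2$, the bracket contributes to the difference of the conditional distribution functions the amount

$$\Phi\Big(\frac{t-\rho_1u}{\sqrt{1-\rho_1^2}}\Big)-\Phi(t)+\rho_1u\big(\varphi(t)-\varphi(L)\big)=O(\rho^2L^3)\,\varphi(t),$$

by Taylor's formula. Together with (8) and the choice of $\alpha'$, this gives

$$|a-a'|\le(1+\widetilde O(\rho))(\rho_1\alpha'+C\rho^2L^3)\le\rho\alpha=2\Delta_A.\tag{10}$$

*Step 2: the coupling.* Take $m$ independent copies $(a_i,u_i,a'_i,u'_i)$ and an independent standard Gaussian $G$. Set

$$A_{ij}=a_i,\quad\xi_i=\frac{u_i-\rho_1a_i}{\sqrt{1-\rho_1^2}},\quad x_B=d\sqrt{1-\rho_1^2}\,\mathbf 1;\qquad A'_{ij}=a'_i,\quad\xi'_i=u'_i,\quad x'_B=d\mathbf 1.$$

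Both signals lie in $\mathcal X$ for large $k$. By Lemma 1(a), $me^{-L^2/8}\to0$. Hence w.h.p. $|a'_i|,|u'_i|\le L/2$ for all $i$, and (9) and (10) hold in every row.

On this event, $Ax-A'x'=\sigma_1(u-u')$ has entries bounded by $c\beta=2\Delta_y$. Column $j$ is controlled by (10). The entries of $A_B-A'_B$ are $(\xi_i-\xi'_i)/\sqrt{|B|}=O(L/k)=o(\Delta_A)$. This proves (6).

*Step 3: regularity.* The rows of $(A'_j,\xi')$ and of $(A_j,\xi)$ have densities $\omega_0\gamma$ and $\omega_1\gamma$, where

$$\omega_0=1+\theta\rho_1f,\qquad\omega_1(a,\xi)=1-(1-\theta)\rho_1\frac{f\gamma}{p}(a,u),\quad u=\rho_1a+\sqrt{1-\rho_1^2}\,\xi.$$

We apply Lemma 3 with $\Theta=\xi'$ or $\Theta=\xi$, and with $W$ the product of $\omega_0$ or $\omega_1$ over the rows.

Both functions tend to $1$ uniformly. Under the planted law, $\log W$ therefore has mean $(\frac12+o(1))\,m\int(\omega-1)^2\gamma$, and variance at most a constant times this mean. These means are at most $(1-\varepsilon+o(1))\theta^2\Lambda^2$ and $(1-\varepsilon+o(1))(1-\theta)^2\Lambda^2$, respectively. Chebyshev's inequality and (7) give (ii).

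For (i), let $\bar\omega(\xi)=\int\omega(a,\xi)\varphi(a)\,da$. The quantity in (i) equals $(1+\mathbb E(\bar\omega-1)^2)^m$. By oddness, $\bar\omega_0=1$ and

$$\bar\omega_1(\xi)-1=-(1-\theta)\rho_1\int\Big[\frac{f\gamma}p(a,u)-f(a,\xi)\Big]\varphi(a)\,da.$$

If $|a|,|\xi|\le L/2$, then $|u-\xi|\le\rho_1L$, and the bracket is $\widetilde O(\rho)\mathbf 1_{E'}(a,\xi)$. Elsewhere it is $O(L^2)$. Jensen's inequality and Lemma 1 give

$$m\,\mathbb E(\bar\omega_1-1)^2=\widetilde O(m\rho^4J)=\widetilde O(\rho^2)\to0.$$

Both pairs are regular, and Lemma 4 applies. $\square$

### 4.5 Lower bounds for small perturbations

For small $\eta$, the perturbations alone cannot absorb a column. The amplitudes on $B$ must change as well.

**Proposition 4.** *If $\eta\le\log\log k$ and $m\le(1-\varepsilon)\min\{m_{\rm cor},kK(\eta)\}$, then $R(m)\ge1/2-o(1)$.*

**Proof.** Here $\alpha\to0$, so $J\sim\psi(\beta)$ and $m=O(k\log k)$.

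*Step 1: the prior.* Under the reference law, let $\zeta_i$, $i\in B$, be independent with density $\pi(t)\propto e^{-t^4}$, and set

$$x_i=d-2(\log k)^{-1/12}+(\log k)^{-1/3}\zeta_i.\tag{11}$$

W.h.p. all $|\zeta_i|\le2(\log k)^{1/4}$. Then all these $x_i$ lie in $[d_k,d]$, where $d_k=d-4(\log k)^{-1/12}$.

Let $\eta'=\beta+(\eta-\beta)d_k|B|/(kd)$. By Lemma 1(c), $K(\eta')\sim K(\eta)$. Passing to a subsequence, we assume that $\eta'$ converges or tends to infinity. Lemma 1(c) then provides $s$ with

$$k^{-o(1)}\le s\le C,\qquad m\Psi_{\eta'}(s)\le(1-\varepsilon/2)s^2k,$$

where $m=O(k)$ in the first case and $s\to0$ in the second.

*Step 2: the shift.* Let $w=w(Z,G)$ be given by (3), with $\eta'$ in place of $\eta$. Put

$$t=\operatorname{soft}_\beta(Z+Gw),\qquad v=-c(\log k)^{1/3}Vw.$$

Call $(Z,G)$ *good* if

$$\|G\|\le2(\sqrt m+\sqrt k),\qquad\|w\|\le s,\qquad\|Z+Gw\|_\infty\le\eta',$$

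$$\|Vw\|_\infty\le k^{-1/3},\qquad\rho^2\|t\|^2\le(2-\varepsilon)\Lambda^2.$$

A standard Gaussian pair is good w.h.p. The first condition is standard, and the next two follow from Lemma 2(b). The fourth holds because $w$ is rotation invariant in law. For the fifth, $\rho\|t\|\le\rho\|\operatorname{soft}_\beta Z\|+\rho s\|G\|$. The square of the first term is w.h.p. at most $(2-2\varepsilon+o(1))\Lambda^2$, and the second term is $o(\Lambda)$.

When $(Z,G)$ is not good, we replace $t$ and $v$ with zero. Thus $\|v\|^2=O((\log k)^{2/3})$ always.

*Step 3: the coupling.* Let $\rho_\zeta=c/\max\{\mathbf e^Tx_B,\ d_k\sqrt{|B|}\}\le(1+o(1))\rho$. Since $\mathbf e^Tv=0$, this number is unchanged when $\zeta$ moves along $v$.

Draw independent $Z,G,\xi^\circ,\zeta^\circ$ from their reference laws, and set $A_j=A'_j=Z$. For $\vartheta\in[-1,1]$, consider

$$(\xi^\circ+\vartheta\rho_\zeta t,\ \ \zeta^\circ+\vartheta v).$$

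We define $(\xi,x_B)$ by taking $\vartheta=\theta-1$, and $(\xi',x'_B)$ by taking $\vartheta=\theta$, using (11) in both cases.

W.h.p. we have $x'_B=x_B-cVw$ and $(\xi'-\xi)\,\mathbf e^Tx_B=ct$. Therefore $Ax-A'x'=c(Z+Gw-t)$, whose entries are bounded by $c\beta=2\Delta_y$. Moreover,

$$\|A-A'\|_\infty\le\frac{c(\eta'-\beta)}{d_k|B|}=2\Delta_A.$$

This proves (6).

*Step 4: regularity.* We apply Lemma 3 with $\Theta=(G,\xi,\zeta)$ and $W=W^\xi W^\zeta$, where

$$W^\xi=\exp\Big(\vartheta\rho_\zeta\,\xi^Tt-\tfrac12\vartheta^2\rho_\zeta^2\|t\|^2\Big),\qquad W^\zeta=\prod_{i\in B}\frac{\pi(\zeta_i-\vartheta v_i)}{\pi(\zeta_i)}.$$

The function $\Gamma(a,a')=\int\pi(z-a)\pi(z-a')/\pi(z)\,dz$ is smooth and equals $1$ on both axes. Hence, near the origin and for a constant $I$,

$$\log\Gamma(a,a')=Iaa'+O\big(|aa'|(|a|+|a'|)\big).\tag{12}$$

Under the planted law, $W^\zeta$ has mean $\mathbb E\prod_i\Gamma(\vartheta v_i,\vartheta v_i)=k^{o(1)}$. Markov's inequality gives $\log W^\zeta\le o(\log k)$ w.h.p. Given $(Z,G,\zeta)$, the variable $\log W^\xi$ is Gaussian with mean at most $(1-\varepsilon/2+o(1))\vartheta^2\Lambda^2$ and variance $O(\log k)$. With (7), this proves (ii).

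For (i), take independent columns $Z_1,Z_2$ and the same $G$, with shifts $(t_1,v_1)$ and $(t_2,v_2)$. Integrating first over $\xi$ and then over $\zeta$, and using (12), we obtain

$$1\le\mathbb E\big(\mathbb E[W\mid\Theta]\big)^2\le\mathbb E\exp\big(2\rho^2|t_1^Tt_2|+C|v_1^Tv_2|+o(1)\big).\tag{13}$$

The exponent is always $O(\log k)$, and the inner products vanish unless both pairs are good.

Fix a good $(Z_1,G)$. Regard $\rho^2t_1^Tt_2$ and $v_1^Tv_2$ as functions of $Z_2$, before the replacement with zero. They are odd, because $w(-Z,G)=-w(Z,G)$. The objective in (3) is $2$-strongly convex in $w$ and $k^{-1/4}$-Lipschitz in $Z$, so

$$\|w(Z,G)-w(\widetilde Z,G)\|^2\le k^{-1/4}\|Z-\widetilde Z\|.$$

Thus both functions change by $\widetilde O(k^{-1/8})$ when $Z_2$ moves by at most $\log k$. They have median zero. By Gaussian isoperimetry, they are $\widetilde O(k^{-1/8})$ outside probability $4e^{-(\log k)^2/2}$. The right side of (13) therefore tends to $1$. Both pairs are regular, and Lemma 4 applies. $\square$

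**Proposition 5.** *If $\eta\le\log\log k$, $\ell\ge\varepsilon/2$ and $m\le(1-\varepsilon)k(1+\ell)$, then $R(m)\to1$.*

**Proof.** We may increase $m$ to $\lfloor k+(1-\varepsilon)k\ell\rfloor$, which is $O(k)$. Let $S$ be a uniform $k$-subset, let $x_S$ be uniform on $[c,d]^k$, and set $\kappa=c\eta/\log k$. Draw $\bar A$ and $z\in\mathbb R^m$ standard Gaussian, independent of each other and of $x$.

If $\Delta_y\ge c\eta/4$, set $A=\bar A$ and $\bar y=\bar Ax+\kappa z$. Otherwise $\Delta_A\ge c\eta/(4kd)$, and we set

$$r=\sqrt{1-\kappa^2/\|x\|^2},\qquad\bar y=r\bar Ax+\kappa z,\qquad A=\bar A+\frac{(\bar y-\bar Ax)x^T}{\|x\|^2}.$$

In this case $Ax=\bar y$, the matrix $A$ is standard Gaussian given $x$, and w.h.p. $\|A-\bar A\|_\infty=O(\kappa\sqrt{\log k}/k)=o(\Delta_A)$. In both cases the perturbation is admissible w.h.p., which suffices.

We now have $\bar y=\bar A_S\check x+\kappa z$, with $\check x=x_S$ or $\check x=rx_S$. The density of $\check x$ is at most $C^k$, since $x_S\mapsto rx_S$ is injective with Jacobian $r^{k-2}$. The density of $\bar y$ given $(\bar A,S)$ is thus at most

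$$C^k(2\pi\kappa^2)^{-(m-k)/2}\det(\bar A_S^T\bar A_S)^{-1/2}.$$

Since $m/k$ is bounded away from $1$, w.h.p. all singular values of $\bar A_S$ exceed $\sqrt k/C$. Also, w.h.p. the $\mathcal N(0,kI_m)$ density at $\bar y$ exceeds $(Ck)^{-m/2}$. On these events, the ratio of the two densities is at most $M=C^m(\sqrt k/\kappa)^{m-k}$.

If $\bar y$ were $\mathcal N(0,kI_m)$ and independent of $(\bar A,S)$, any decoder would succeed with probability at most $1/\binom nk$. A change of measure gives

$$\mathbb P(\widehat S=S)\le o(1)+M(k/n)^k.$$

Finally, $\log M\le O(k)+(1-\varepsilon+o(1))k\log(n/k)$, and $\ell\ge\varepsilon/2$ forces $n/k\to\infty$. $\square$

### 4.6 Proof of Theorem 1

By Lemma 1(a), $m_{\rm cor}\le Ck\log k\cdot e^{4\eta^2/k}$. By Lemma 1(c), it follows that

$$\eta\ge\log\log k\quad\Longrightarrow\quad m^\star=m_{\rm cor}\quad\text{for large }k.\tag{14}$$

Part 1 then follows from Propositions 1 and 2.

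For part 2 we argue along subsequences. If $k\Delta_A\ge\log^2k$, we apply Proposition 3. Otherwise $\alpha\to0$. If in addition $\eta>\log\log k$, we decrease $\Delta_A$ until $\eta=\log\log k$. This does not increase $R(m)$, and by (14) it changes $m^\star$ by a factor $1+o(1)$. After slightly decreasing $\varepsilon$, we may thus assume $\eta\le\log\log k$.

Now $m\le(1-\varepsilon)m^\star$ implies $m\le(1-\varepsilon)\min\{m_{\rm cor},kK(\eta)\}$ or $m\le(1-\varepsilon)k(1+\ell)$. The first case is Proposition 4. The second is Proposition 5 when $\ell\ge\varepsilon/2$. When $\ell<\varepsilon/2$, it gives $m\le(1-\varepsilon/2)k$, and Proposition 4 applies with $\varepsilon/2$. $\square$

**Remark 1.** For bounded $\beta$ and $\alpha\to\infty$, we have $\log J\sim-\alpha^2/2$. The upper bound is $J\le\psi(\alpha)$. For the lower bound, note that $|F|\ge1$ when $|a|\ge M$ and $|u|\ge(\alpha M+1)/(M-\beta)$, and take $M$ a large constant. Solving $m_{\rm cor}=k^\mu$ for $\alpha$ gives the first consequence in Section 1.1. The other two follow from (14), together with $J\to1$ as $\alpha,\beta\to0$.

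**Remark 2.** The term $m_{\rm set}$ depends on the errors only through $\Delta_y+kd\Delta_A$. Treating $\delta_Ax$ as output noise is therefore asymptotically lossless exactly when $m_{\rm set}\le(1+o(1))m_{\rm cor}$. Since $\log K(\eta)\sim\eta^2/2$, the two terms cross at $\eta\sim\sqrt{2\log\log k}$.

## 5 Numerical values

For $\Delta_y=0$, the score is $F(a,u)=a\operatorname{soft}_\alpha(u)$. The decoder then correlates the regressors with soft-thresholded outputs, and

$$J=2\big[(1+\alpha^2)(1-\Phi(\alpha))-\alpha\varphi(\alpha)\big].$$

The table evaluates this formula. The factor $1/J$ multiplies the baseline $2(d/c)^2k\Lambda^2$.

| $\alpha=2(d/c)\sqrt k\,\Delta_A$ | 0 | 0.5 | 1 | 1.5 | 2 |
|---|---|---|---|---|---|
| $1/J$ | 1 | 2.39 | 6.64 | 21.9 | 86.7 |

These are asymptotic constants. We make no claim about their accuracy at small $k$.

## 6 Conclusions

For Gaussian regressors, and under the standing assumptions, formula (1) gives the number of measurements needed for exact support recovery from fully perturbed data, up to a factor $1+o(1)$. The feasible parameter set is the right tool when $\Delta_y+kd\Delta_A$ is small. Beyond that range, a linear-time shrunk correlation is optimal among all decoders.

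The theorem does not cover correlated or Toeplitz regressors, nor signals chosen as a function of $A$. It also leaves open what polynomial-time decoders can achieve when $m^\star=m_{\rm set}$.
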